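\documentclass[10pt]{article}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\dist}{\mathrm{d}}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\ND}{\mathrm{ND}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\U}{\mathcal{U}}

\title{\bf\Large Sharp worst-case bounds for local approximation of traces and functions of Hermitian matrices with few nonzero diagonals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A$ be an $n\times n$ Hermitian matrix with spectrum in $[-1,1]$ and at most $m$ nonzero off-diagonals, in arbitrary prescribed positions. We determine how accurately the trace of $f(A)$ can be obtained by adding up arbitrary functions of principal submatrices whose indices are at most $k$ steps apart. For every bounded real $f$, the optimal worst-case error is $n/k$ times the distance from $f$ to the polynomials of degree $2k+1$, measured by the modulus of variation. The lower bound holds for large $n$ with an absolute constant. The upper bound holds for $(1+\delta)k+12$ steps, with a constant depending only on $m$ and $\delta>0$. For continuous $f$, we prove corresponding bounds for sparse approximations of the whole matrix $f(A)$, where the singular values of the error are governed by rational approximation of type $(k+q,q)$. The usual bounds from uniform polynomial approximation are therefore not sharp in general. For example, with $m$ fixed, the optimal trace error for $f(x)=|x|$ has order $n/k^2$ instead of $n/k$.
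\end{abstract}

\section{Introduction}

Eigenvalue counts, log-determinants, entropies and electronic energies are all traces of matrix functions. For a large sparse matrix $A$, such traces, and also $f(A)$ itself, are often assembled from computations with small principal submatrices \cite{CKM,HMS,WZM,Yang}. The cost is then linear in the order $n$ of $A$, and the main question is how large the submatrices have to be.

The standard answer comes from the error $E_k(f)$ of best uniform approximation of $f$ by polynomials of degree $k$. This quantity bounds the entries of $f(A)$ at graph distance more than $k$ from the diagonal \cite{BBR,BR,DMS}. It also underlies the analysis of probing \cite{FRS,FSS}, of splitting methods for banded matrices \cite{CKM} and of body-ordered energy expansions \cite{TCO}. Hamadi, Mahdavi-Amiri and Schweitzer \cite{HMS} treat matrices with few nonzero diagonals in arbitrary positions. They identify the relevant submatrices from sums of the diagonal offsets and, in the Hermitian case, obtain the error bounds $2E_k(f)$ for an entry and $2nE_k(f)$ for the trace. They leave open how to estimate the error accurately and how to choose $k$.

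For a single entry, polynomial approximation is the right tool, as the tridiagonal examples of Montanaro and Shao \cite{MS} show. Here, we show that the trace obeys a different law. Let $V_K(g)$ be the largest sum of $K$ absolute increments of $g$ over nonoverlapping subintervals of $[-1,1]$, and put
\[
\tau_K(f):=\frac1K\inf_{\deg p\le K}V_K(f-p).
\]
Let $e_k(f)$ be the smallest worst-case error, divided by $n$, of a trace estimator that adds up arbitrary functions of submatrices of diameter $k$. The worst case is taken over Hermitian matrices with spectrum in $[-1,1]$ and $m$ prescribed off-diagonals. Our main result is that, for every bounded real $f$,
\begin{equation}\label{eq:main}
e_k(f)\ge \tfrac1{35}\,\tau_{2k+1}(f)\qquad\text{and}\qquad e_{k+12\ell}(f)\le C\,\tau_{2k+1}(f).
\end{equation}
The first inequality requires $n$ to be at least $7k+6$ times the largest offset. In the second, $\ell\ge1$ is arbitrary and $C$ depends only on $m$ and on an upper bound for $k/\ell$. In particular, $C$ does not depend on the positions of the diagonals.

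We also consider sparse approximations of $f(A)$, for continuous $f$. In a similar two-sided sense, the singular value of the error with index about $qn/k$, $q\le k$, is given by the error of best rational approximation of type $(k+q,q)$. For $|x|$, $\sqrt x$ and $x\log x$, the optimal errors turn out to be smaller than the polynomial bounds by a factor of order $k$ for the trace and $\sqrt k$ for the Frobenius norm. For the Fermi--Dirac function, at fixed $m$ and a fixed small Frobenius error relative to $\sqrt n$, the required $k$ is logarithmic in the inverse temperature.

The estimators behind our upper bounds have familiar forms: linked-cluster sums \cite{dNE,WZM}, Vecchia's approximation of the log-determinant \cite{Vecchia}, and overlapping subdomains \cite{Yang}. It is classical that a perturbation of small rank has little effect on eigenvalue counts; see, e.g., \cite{Tyr}. Degree doubling for traces appears in \cite{CKM}, and rational approximation is an established way to bound the off-diagonal ranks of $f(A)$ \cite{CKM,KS}. To our knowledge, the two-sided characterizations are new. Most of the work goes into the lower bound in \eqref{eq:main}, which combines a rounding argument based on the Hobby--Rice theorem \cite{HR} with the Markov--Krein correspondence \cite{KN}.

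\subsection{Outline}
Section~\ref{sec2} defines local estimators and collects facts from approximation theory. In Section~\ref{sec3}, we partition the indices into cells with a small total boundary. The upper and lower bounds in \eqref{eq:main} are proved in Sections~\ref{sec4} and~\ref{sec5}. Section~\ref{sec6} treats the whole matrix $f(A)$. Rates for specific functions follow in Section~\ref{sec7}, and Section~\ref{sec8} concludes. Appendix~\ref{app} contains the scalar estimates needed for these rates.

\subsection{Notation}
As in \cite{HMS}, $\ND(A)$ is the set of offsets $j-i$ of the nonzero entries $[A]_{ij}$. The submatrix with rows $I$ and columns $J$ is $A[I,J]$, and $A[I]:=A[I,I]$. We fix a nonempty set $D=-D$ of $m$ nonzero integers, put $r_*:=\max D$, and define
\[
\U_k:=\{r_1+\dots+r_k:\ r_i\in D\cup\{0\}\},\qquad \dist(i,j):=\min\{k\ge0:\ j-i\in\U_k\},
\]
with $\min\emptyset=\infty$. Distances and diameters always refer to $\dist$. Note that $|\U_k|\le(2k+1)^{m/2}$. We write $B(x,a):=\{i\in\{1,\dots,n\}:\dist(x,i)\le a\}$.

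The class $\mathcal A$ consists of all Hermitian $A\in\mathbb C^{n\times n}$ with $\ND(A)\subseteq D\cup\{0\}$ and spectrum in $[-1,1]$. Other spectral intervals reduce to this one by an affine map. Unless stated otherwise, functions are real and defined on $[-1,1]$, with supremum norm $\|\cdot\|$ and total variation $\Var$. The polynomials of degree at most $k$ form the space $\Pi_k$, and $E_k(f):=\inf_{p\in\Pi_k}\|f-p\|$. The parameters $k$, $\ell$ and $K$ are positive integers.

\section{Basic material -- local estimators and scalar approximation}\label{sec2}

We begin with the class of methods to which our lower bound applies.

\begin{definition}
A trace estimator is \emph{$k$-local} if it has the form $\Phi(A)=\sum_I\varphi_I(A[I])$, where $I$ runs over the subsets of $\{1,\dots,n\}$ of diameter at most $k$. The functions $\varphi_I$ are arbitrary and may depend on $f$, $D$, $n$ and $I$. We put
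\[
e_k(f):=\frac1n\ \inf_{\Phi\ k\text{-local}}\ \sup_{A\in\mathcal A}\,|\tr f(A)-\Phi(A)|.
\]
\end{definition}

Examples are $\tr p(A)$ with $p\in\Pi_{2k+1}$, the sum of the submatrix approximations of $[f(A)]_{ii}$ from \cite[Theorem~4.2]{HMS}, and any fitted sum of site contributions with cutoff radius $k/2$. Probing with exact products $f(A)v$ is in general not local.

\begin{definition}
For a bounded function $g$, the \emph{modulus of variation} \cite{Chan} is
\[
V_K(g):=\sup\Big\{\sum_{i=1}^K|g(b_i)-g(a_i)|:\ -1\le a_1\le b_1\le a_2\le\dots\le b_K\le1\Big\}.
\]
We put $\tau_K(f):=K^{-1}\inf_{p\in\Pi_K}V_K(f-p)$ and, for integers $q\ge0$,
\[
\rho_{k,q}(f):=\inf\big\{\|f-P/Q\|:\ P\in\Pi_{k+q},\ Q\in\Pi_q,\ Q\text{ has no zero in }[-1,1]\big\}.
\]
\end{definition}

\begin{proposition}\label{prop:tau}
For bounded $f$, the following hold.
\begin{enumerate}
\item $2E_K(f)/K\le\tau_K(f)\le2E_K(f)$.
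\item $\tau_K(f)\le K^{-1}\inf_{p\in\Pi_K}\Var(f-p)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Apply $2E_0(g)=V_1(g)\le V_K(g)\le\min\{2K\|g\|,\Var(g)\}$ to $g=f-p$.
\end{proof}

The quotients in the definition of $\rho_{k,q}$ are said to have type $(k+q,q)$. An arbitrarily small perturbation gives $Q$ exactly $q$ simple zeros. Every such quotient is therefore a uniform limit of real functions of the form
\begin{equation}\label{eq:pf}
r(x)=p(x)+\sum_{j=1}^q\frac{c_j}{x-z_j},\qquad p\in\Pi_k,\quad z_j\in\mathbb C\setminus[-1,1]\ \text{distinct}.
\end{equation}
We will use two classical results.

\begin{theorem}[Hobby and Rice \cite{HR}]\label{thm:HR}
For any $N$ integrable functions $\psi_1,\dots,\psi_N$, there is a piecewise constant $\sigma:[-1,1]\to\{-1,1\}$ with at most $N$ sign changes such that $\int_{-1}^1\sigma\psi_j=0$ for all $j$.
\end{theorem}

\begin{theorem}[{Equioscillation; see \cite[Chapter 24]{Tref}}]\label{thm:alt}
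A continuous $f$ has a best approximant $r$ of type $(k+q,q)$. Let $q_0\ge0$ be minimal such that $r$ has type $(k+q_0,q_0)$. Then $f-r$ takes the values $\pm\rho_{k,q}(f)$ with alternating signs at $k+q+q_0+2$ points of $[-1,1]$.
\end{theorem}

\section{Cell partitions from the nonzero diagonal pattern}\label{sec3}

The offsets in $D$ may satisfy arbitrary additive relations. The next lemma is the reason why these do not affect our constants. Its proof uses lexicographically least representations, as in \cite{NR}.

\begin{lemma}\label{lem:pack}
Let $X\subset\mathbb Z$ have pairwise distances greater than $2\ell$. For all integers $i$ and $a\ge0$, at most $(1+a/\ell)^m$ points of $X$ lie within distance $a$ of $i$.
\end{lemma}
\begin{proof}
Write $D\cup\{0\}=\{r_0,\dots,r_m\}$. For each $u\in\U_j$, select the lexicographically least $\alpha\in\mathbb N_0^{m+1}$ with $\sum_s\alpha_s=j$ and $\sum_s\alpha_sr_s=u$. Let $M_j$ be the set of selected vectors. Lowering a positive coordinate of a vector in $M_{j+1}$ by one gives a vector in $M_j$, because the lexicographic order is translation invariant. Hence
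\[
(j+1)|\U_{j+1}|=\sum_{\alpha\in M_{j+1}}\sum_s\alpha_s\le\sum_{\alpha\in M_j}\sum_s(\alpha_s+1)=(j+m+1)|\U_j|.
\]
It follows that $|\U_{j+1}|/|\U_j|\le((j+2)/(j+1))^m$, and so $|\U_{a+\ell}|/|\U_\ell|\le(1+a/\ell)^m$. The sets $x+\U_\ell$ with $x\in X$ and $\dist(i,x)\le a$ are disjoint subsets of $i+\U_{a+\ell}$, which proves the claim.
\end{proof}

From now on, the \emph{centers} $x_1,\dots,x_T$ form a maximal subset of $\{1,\dots,n\}$ with pairwise distances greater than $2\ell$, and
\[
\Lambda:=(7+k/\ell)^m.
\]
By Lemma~\ref{lem:pack}, at most $\Lambda$ centers lie within distance $k+6\ell$ of any index.

\begin{lemma}\label{lem:cells}
There are a partition of $\{1,\dots,n\}$ into cells $C_t\subseteq B(x_t,3\ell)$ and a set $Z$ of at most $4^mn/\ell$ indices such that any two indices at distance one in different cells include a member of $Z$.
\end{lemma}
\begin{proof}
For $2\ell\le a<3\ell$, let $Z_a$ be the set of indices at distance exactly $a+1$ from some center. Lemma~\ref{lem:pack} gives $\sum_a|Z_a|\le4^mn$. Choose $a$ with $|Z_a|$ minimal and put
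\[
Z:=Z_a,\qquad C_t:=B(x_t,a)\setminus\bigcup_{s<t}B(x_s,a).
\]
The cells cover all indices by the maximality of the set of centers. If $i\in C_s$, $j\in C_t$, $s<t$ and $\dist(i,j)=1$, then $\dist(x_s,j)=a+1$, so $j\in Z$.
\end{proof}

Empty cells are omitted from all sums below. We call $s$ and $t$ \emph{neighbors} if some index of $C_s$ is within distance $k$ of some index of $C_t$. Each $t$ has at most $\Lambda$ neighbors, including itself.

\section{Approximating the trace from principal submatrices}\label{sec4}

The modulus of variation enters through eigenvalue interlacing.

\begin{lemma}\label{lem:inter}
Let $X$ and $Y$ be Hermitian of order $N$, with spectra in $[-1,1]$ and a common principal submatrix of order $N-z$. Then, for every bounded $g$,
\[
|\tr g(X)-\tr g(Y)|\le(z+N/K)\,V_K(g).
\]
\end{lemma}
\begin{proof}
We may assume $z\ge1$. Let $\mu_1\le\dots\le\mu_{N-z}$ be the eigenvalues of the common submatrix. Put $\mu_i:=-1$ for $i\le0$ and $\mu_i:=1$ for $i>N-z$. By Cauchy's interlacing theorem, the $i$th smallest eigenvalues $\lambda_i(X)$ and $\lambda_i(Y)$ both lie in $[\mu_{i-z},\mu_i]$. For $i$ in one residue class modulo $z$, these intervals do not overlap. A class with $N'$ members thus contributes at most $\lceil N'/K\rceil V_K(g)$ to $\sum_i|g(\lambda_i(X))-g(\lambda_i(Y))|$. Summing over the $z$ classes gives the result.
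\end{proof}

For a set $S$ of cell numbers, write $\theta_f(S):=\tr f\big(A[\bigcup_{t\in S}C_t]\big)$, with $\theta_f(\emptyset):=0$. A \emph{cluster} is a nonempty set of pairwise neighbors. Let $S_t$ be the set of neighbors $s<t$ of $t$. We define the \emph{cluster estimator} and the \emph{telescoping estimator} by
\[
\mathcal T_{\rm cl}(f):=\sum_{S\text{ cluster}}\ \sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\theta_f(S'),
\qquad
\mathcal T_{\rm tel}(f):=\sum_t\big(\theta_f(S_t\cup\{t\})-\theta_f(S_t)\big).
\]
Cells have diameter at most $6\ell$, so $\mathcal T_{\rm cl}$ is $(k+12\ell)$-local. The $t$th term of $\mathcal T_{\rm tel}$ involves only indices in $B(x_t,k+9\ell)$. Neither estimator uses an approximant of $f$.

\begin{theorem}\label{thm:upper}
Let $A\in\mathcal A$, let $f$ be bounded, and put $\Gamma:=1+3\cdot4^mk/\ell$. Then
\[
|\tr f(A)-\mathcal T_{\rm cl}(f)|\le3^{\Lambda}\Gamma\,n\,\tau_{2k+1}(f),\qquad
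|\tr f(A)-\mathcal T_{\rm tel}(f)|\le2\Lambda\Gamma\,n\,\tau_{2k+1}(f).
\]
In particular, $e_{k+12\ell}(f)\le3^\Lambda\Gamma\,\tau_{2k+1}(f)$.
\end{theorem}
\begin{proof}
Put $K:=2k+1$. We first show that both estimators are exact on $\Pi_K$. For the monomial $x^j$ with $j\le K$, the number $\theta_{x^j}(S)$ is the total weight of the closed walks of length $j$ inside the cells of $S$. Any two indices on such a walk of nonzero weight are at distance at most $k$, so the cells that it visits form a cluster. By inclusion--exclusion, the inner sum in $\mathcal T_{\rm cl}$ is the weight of the walks that visit exactly the cells of $S$. The $t$th term of $\mathcal T_{\rm tel}$ is the weight of the walks whose largest cell number is $t$. In both cases, every walk is counted once.

We may therefore replace $f$ by $g=f-p$ for any $p\in\Pi_K$. Define
\[
\eta(S):=\theta_g(S)-\sum_{t\in S}\theta_g(\{t\}),\qquad w_t:=|Z\cap C_t|+|C_t|/K.
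\]
The matrices $A[\bigcup_{t\in S}C_t]$ and $\bigoplus_{t\in S}A[C_t]$ agree once the indices in $Z$ are deleted. Lemmas~\ref{lem:inter} and~\ref{lem:cells} give
\begin{equation}\label{eq:eta}
|\eta(S)|\le V_K(g)\sum_{t\in S}w_t,\qquad\sum_tw_t\le\frac{4^mn}{\ell}+\frac nK\le\frac{\Gamma n}K.
\end{equation}
Let $S_*$ be the set of all cell numbers. The alternating sum of an additive set function over the subsets of $S$ vanishes if $|S|\ge2$. Consequently,
\begin{align*}
\mathcal T_{\rm cl}(g)-\tr g(A)&=\sum_{\substack{S\text{ cluster}\\|S|\ge2}}\ \sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\eta(S')-\eta(S_*),\\
\mathcal T_{\rm tel}(g)-\tr g(A)&=\sum_t\big(\eta(S_t\cup\{t\})-\eta(S_t)\big)-\eta(S_*).
\end{align*}
A fixed $t$ has at most $\Lambda-1$ other neighbors. It thus belongs to at most $3^{\Lambda-1}+1$ of the arguments of $\eta$ in the first line, and to at most $2\Lambda$ in the second. Applying \eqref{eq:eta} and taking the infimum over $p$ completes the proof.
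\end{proof}

\begin{remark}
The cluster estimator serves to match the diameter in the lower bound. For computation, $\mathcal T_{\rm tel}$ with $\ell=k$ is preferable. Its submatrices have order at most $|\U_{10k}|$, and each index occurs in at most $2\cdot8^m$ of them. Given the cells, dense eigenvalue solvers of cubic cost evaluate it in $\mathcal O(n|\U_k|^2)$ operations for fixed $m$. The same eigenvalues serve all functions $f$.
\end{remark}

\section{A matching lower bound for every function}\label{sec5}

We will construct four matrices, indexed by $a,b\in\{0,1\}$, such that no submatrix of diameter $k$ depends on both $a$ and $b$. The alternating sum of any local estimator over these matrices then vanishes. The task is to make the alternating sum of their traces large.

\subsection{Unions of intervals with equal moments}
By a \emph{step function} we mean a piecewise constant function $\xi$ on $\mathbb R$ that has finitely many jumps and vanishes outside $[-1,1]$. Its values at single points are ignored. With $a_x:=\xi(x+)-\xi(x-)$, we put
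\[
\Var(\xi):=\sum_x|a_x|,\qquad\langle\xi,g\rangle:=-\sum_xa_x\,g(x).
\]
This pairing is bilinear. It satisfies $\langle\mathbf 1_{[a,b]},g\rangle=g(b)-g(a)$ and $|\langle\xi,g\rangle|\le\Var(\xi)\|g\|$. For polynomials, $\langle\xi,p\rangle=\int\xi p'$.

The next lemma rounds a step function to an indicator function with few additional jumps. We round one binary digit at a time, as is done in discrepancy theory \cite{LSV}.

\begin{lemma}\label{lem:round}
Let $f$ be bounded, and let $\xi$ be a step function whose values are dyadic rationals in $[0,1]$. Then there is a step function $\chi$ with values in $\{0,1\}$ such that
\[
\langle\chi,p\rangle=\langle\xi,p\rangle\ \ (p\in\Pi_K),\qquad
\langle\chi,f\rangle\ge\langle\xi,f\rangle,\qquad
\Var(\chi)\le\Var(\xi)+4(K+1).
\]
\end{lemma}
\begin{proof}
Suppose that the values of $\xi$ are multiples of $h=2^{-j}$ with $j\ge1$. Let $\omega$ be the indicator function of the set where $\xi/h$ is odd. Then $\omega$ jumps only where $\xi$ does. For each jump point $x$ of $\xi$, put
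\[
c_x:=\big(\omega(x+)-\omega(x-)\big)\operatorname{sign}(a_x)\in\{-1,0,1\}.
\]
Choose pairwise disjoint closed intervals $I_x\subseteq[-1,1]$ of positive length with $x\in I_x$, and let $\psi:=\sum_xc_x\mathbf 1_{I_x}/|I_x|$.

Apply Theorem~\ref{thm:HR} to $\psi$ and the functions $\omega(u)u^i$, $0\le i<K$. We obtain a sign function $\sigma$ with at most $K+1$ sign changes, which we call cuts. Replacing $\sigma$ by $-\sigma$ if necessary, we have $\langle\sigma\omega,f\rangle\ge0$. The values of $\xi':=\xi+h\sigma\omega$ are multiples of $2h$ in $[0,1]$. Its pairings with $\Pi_K$ equal those of $\xi$, and $\langle\xi',f\rangle\ge\langle\xi,f\rangle$.

It remains to bound the variation. At each cut, the absolute jump increases by at most $2h$. At a jump point $x$ of $\xi$ that is not a cut, it changes by exactly $h\sigma(x)c_x$, because $|a_x|\ge h$. Call $x$ bad if $I_x$ contains a cut, and good otherwise. There are at most $K+1$ bad points, and those that are not cuts contribute at most $h$ each. Since $\int\sigma\psi=0$, the good points contribute
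\[
h\sum_{x\text{ good}}\int_{I_x}\sigma\psi=-h\sum_{x\text{ bad}}\int_{I_x}\sigma\psi\le h(K+1).
\]
Thus $\Var(\xi')\le\Var(\xi)+4h(K+1)$. We repeat this step for $h=2^{-j},2^{-j+1},\dots,1/2$. These values of $h$ sum to less than one, which proves the lemma.
\end{proof}

\begin{lemma}\label{lem:sets}
Let $f$ be bounded and $\varepsilon>0$. There are indicator functions $\chi_0,\chi_1$, each of a union of at most $3K+2$ subintervals of $[-1,1]$, such that
\[
\langle\chi_0-\chi_1,p\rangle=0\ \ (p\in\Pi_K),\qquad\langle\chi_0-\chi_1,f\rangle\ge K\tau_K(f)-\varepsilon.
\]
\end{lemma}
\begin{proof}
Let $\mathcal S$ be the set of indicator functions of unions of at most $K$ subintervals of $[-1,1]$, and let $\mathcal C$ be its convex hull. Members of $\mathcal C$ have values in $[0,1]$ and variation at most $2K$. Write $M(\xi):=(\langle\xi,x^j\rangle)_{j=1}^K$.

Take $K$ disjoint closed intervals of positive length in $(-1,1)$ and vary their right endpoints. The Jacobian of $M$ with respect to these endpoints is a nonsingular scaled Vandermonde matrix. By the inverse function theorem,
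\begin{equation}\label{eq:open}
M(\mathcal S-\mathcal S)\ \text{contains a neighborhood of }0\in\mathbb R^K.
\end{equation}
The function $F(y):=\sup\{\langle\xi,f\rangle:\xi\in\mathcal C-\mathcal C,\ M(\xi)=y\}$ is bounded and concave on the convex set $M(\mathcal C-\mathcal C)$. By \eqref{eq:open}, it has a supergradient at $0$. This means that some $p\in\Pi_K$ satisfies $\langle\xi,f-p\rangle\le F(0)$ for all $\xi\in\mathcal C-\mathcal C$. Given $K$ nonoverlapping intervals, we may take for $\xi$ the sum of their indicator functions, signed according to the increments of $f-p$. Hence
\[
K\tau_K(f)\le V_K(f-p)\le F(0).
\]

Choose $\xi_0,\xi_1\in\mathcal C$ with $M(\xi_0)=M(\xi_1)$ and $\langle\xi_0-\xi_1,f\rangle>F(0)-\varepsilon/2$. We next make their values dyadic. Fix a small dyadic $\lambda>0$. Then perturb the weights in the convex combination $\xi_b$ to dyadic ones, obtaining $\xi_b'\in\mathcal C$. If this perturbation is small enough, \eqref{eq:open} provides $s_0,s_1\in\mathcal S$ with
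\[
M(s_0-s_1)=-\frac{1-\lambda}{\lambda}\,M(\xi_0'-\xi_1').
\]
The functions $\zeta_b:=(1-\lambda)\xi_b'+\lambda s_b\in\mathcal C$ have dyadic values and satisfy $M(\zeta_0)=M(\zeta_1)$. The pairing with $f$ is bounded on $\mathcal C$, so $\langle\zeta_0-\zeta_1,f\rangle>F(0)-\varepsilon$ if $\lambda$ and the perturbation are small enough.

Finally, apply Lemma~\ref{lem:round} to $\zeta_0$ with $f$ and to $\zeta_1$ with $-f$. The resulting indicator functions have variation at most $6K+4$, so each consists of at most $3K+2$ intervals.
\end{proof}

\subsection{Realization by tridiagonal matrices}
We now turn the two sets into matrices, using a finite form of the Markov--Krein correspondence \cite{KN}.

\begin{lemma}\label{lem:jacobi}
Let $K=2k+1$ and let $\chi_0,\chi_1$ be as in Lemma~\ref{lem:sets}. There are real symmetric tridiagonal matrices $B_{ab}$, $a,b\in\{0,1\}$, of order $6k+6$ and with spectra in $[-1,1]$, such that:
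\begin{enumerate}
\item $B_{1b}$ is obtained from $B_{0b}$ by setting the first row and column to zero;
\item $B_{a0}$ and $B_{a1}$ have the same leading principal submatrix of order $k+1$;
\item $\sum_{a,b}(-1)^{a+b}\tr f(B_{ab})=\langle\chi_0-\chi_1,f\rangle$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $b$ and let $[u_i,v_i]$ be the intervals of $\chi_b$, where $-1\le u_1<v_1<\dots<u_N<v_N\le1$ and $0\le N\le6k+5$. Put
\[
G_b(z):=\frac1{z+1}\prod_{i=1}^N\frac{z-u_i}{z-v_i}.
\]
After cancelling a common factor when $u_1=-1$, the zeros and poles of $G_b$ strictly interlace. The residues are therefore positive and sum to one. Let $J_b$ be the Jacobi matrix of the probability measure that has these weights at the poles. Its order is at most $N+1$, and
\[
G_b(z)=[(zI-J_b)^{-1}]_{11}=\frac{\det(zI-J_b')}{\det(zI-J_b)},
\]
where $J_b'$ is $J_b$ without its first row and column. The eigenvalues of $J_b$ and $J_b'$ are thus the poles and zeros of $G_b$, respectively, and
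\[
\tr f(J_b)-\tr f(J_b')=f(-1)+\langle\chi_b,f\rangle.
\]
Let $B_{0b}:=J_b\oplus0$, padded to order $6k+6$, and define $B_{1b}$ by property~1. Then
\[
\tr f(B_{0b})-\tr f(B_{1b})=f(-1)-f(0)+\langle\chi_b,f\rangle,
\]
which gives property~3.

For large $|z|$, we have
\[
\sum_{j\ge0}\frac{[J_b^j]_{11}}{z^j}=zG_b(z)=\exp\Big(\sum_{j\ge1}\frac{(-1)^j+\langle\chi_b,x^j\rangle}{jz^j}\Big).
\]
Hence $[J_0^j]_{11}=[J_1^j]_{11}$ for $j\le2k+1$. These moments determine the first $k+1$ diagonal and the first $k$ off-diagonal coefficients of the three-term recurrence for the orthonormal polynomials. If the recurrence terminates earlier, it does so for both measures, and then $J_0=J_1$. Property~2 follows.
\end{proof}

To place a tridiagonal matrix $B$ of order $N$ in the pattern $D$, assume $n\ge(N+k)r_*$ and define the $n\times n$ matrix
\begin{equation}\label{eq:embed}
\mathcal E(B):=\big(I_\nu\otimes(B\oplus0_k)\otimes I_{r_*}\big)\oplus0,\qquad\nu:=\Big\lfloor\frac n{(N+k)r_*}\Big\rfloor.
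\end{equation}
Its offsets belong to $\{0,\pm r_*\}$. Up to a permutation, it is the direct sum of a zero matrix and $\nu r_*\ge n/(2(N+k))$ copies of $B$.

Call $\lceil i/r_*\rceil$ the \emph{level} of the index $i$. If $\dist(i,j)\le k$, then $|i-j|\le kr_*$, so the levels of $i$ and $j$ differ by at most $k$. Because of the padding $0_k$, a set of diameter at most $k$ meets at most one of the $\nu$ blocks $B\otimes I_{r_*}$.

\begin{theorem}\label{thm:lower}
Let $f$ be bounded and $n\ge(7k+6)r_*$. Then $e_k(f)\ge\tau_{2k+1}(f)/35$.
\end{theorem}
\begin{proof}
Let $A_{ab}:=\mathcal E(B_{ab})\in\mathcal A$, with $B_{ab}$ from Lemma~\ref{lem:jacobi}, and let $I$ have diameter at most $k$. If $I$ meets the first level of a block, then it meets only the first $k+1$ levels of that block and no other block. In that case $A_{ab}[I]$ does not depend on $b$. Otherwise, it does not depend on $a$. Every $k$-local estimator therefore satisfies $\sum_{a,b}(-1)^{a+b}\Phi(A_{ab})=0$. It follows that
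\[
\sum_{a,b}|\tr f(A_{ab})-\Phi(A_{ab})|\ge\nu r_*\,|\langle\chi_0-\chi_1,f\rangle|\ge\frac{n\,\big((2k+1)\tau_{2k+1}(f)-\varepsilon\big)}{2(7k+6)}.
\]
One of the four errors is at least a quarter of this sum. Let $\varepsilon\to0$ and note that $(2k+1)/(8(7k+6))\ge3/104>1/35$.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together prove \eqref{eq:main}. The four matrices do not depend on $\Phi$, so the lower bound also holds for the expected absolute error of randomized $k$-local estimators.

\section{Sparse approximation of the whole matrix function}\label{sec6}

We turn to approximations $X$ of $f(A)$ with $\ND(X)\subseteq\U_k$, which is the pattern of a polynomial of degree $k$ in $A$.

\subsection{A block submatrix method}
For $k+3\ell\le b<k+4\ell$, let $Y_b$ be the set of indices at distance exactly $b+1$ from some center. Since $\sum_b|Y_b|\le\Lambda n$, we can fix $b$ with $|Y_b|\le\Lambda n/\ell$. Put $W_t:=B(x_t,b)$ and $A_t:=A[W_t]$. Let $R_t$ consist of the columns of $I_n$ indexed by $W_t$, and let $P_t$ be the coordinate projector onto $C_t$. We take the columns belonging to $C_t$ from $f(A_t)$, that is,
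\[
\widetilde F:=\sum_tR_t\,f(A_t)\,R_t^*P_t.
\]
Then $\ND(\widetilde F)\subseteq\U_{k+7\ell}$, and $\tr\widetilde F$ is a $(2k+8\ell)$-local estimator.

\begin{theorem}\label{thm:matupper}
Let $A\in\mathcal A$ and let $f$ be bounded. For every $q\ge0$, at most $q\Lambda n/\ell$ of the singular values $s_j$ of $f(A)-\widetilde F$ exceed $(1+\sqrt\Lambda)\,\rho_{k,q}(f)$. Consequently, for $\kappa\ge1$,
\begin{equation}\label{eq:schatten}
\sum_{j=1}^ns_j^\kappa\le(1+\sqrt\Lambda)^\kappa\,\frac{\Lambda n}\ell\sum_{q=0}^{\ell-1}\rho_{k,q}(f)^\kappa.
\end{equation}
\end{theorem}
\begin{proof}
The error map
\[
\mathcal R(g):=\sum_t\big(g(A)R_t-R_tg(A_t)\big)R_t^*P_t
\]
is linear, and $\mathcal R(f)=f(A)-\widetilde F$. It vanishes on $\Pi_k$, since walks of length at most $k$ that start in $C_t$ stay in $W_t$. Each index lies in at most $\Lambda$ of the sets $W_t$. Thus, for every vector $v$,
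\[
\Big\|\sum_tR_tg(A_t)R_t^*P_tv\Big\|_2^2\le\Lambda\|g\|^2\sum_t\|P_tv\|_2^2=\Lambda\|g\|^2\|v\|_2^2,
\]
so that $\|\mathcal R(g)\|_2\le(1+\sqrt\Lambda)\|g\|$. For $g(x)=1/(x-z)$ with $z\in\mathbb C\setminus[-1,1]$, we have
\[
\mathcal R(g)=(A-zI)^{-1}\sum_t(R_tA_t-AR_t)(A_t-zI)^{-1}R_t^*P_t.
\]
All nonzero rows of $R_tA_t-AR_t$ belong to $Y_b$, so this matrix has rank at most $|Y_b|$.

For $r$ of the form \eqref{eq:pf}, the matrix $\mathcal R(f)$ is therefore within $(1+\sqrt\Lambda)\|f-r\|$, in the spectral norm, of a matrix of rank at most $q\Lambda n/\ell$. Taking the infimum over $r$ proves the first claim. With the $s_j$ in decreasing order, it gives $s_{\lceil u\rceil}\le(1+\sqrt\Lambda)\rho_{k,q}(f)$ for $q\Lambda n/\ell<u\le n$. Integrating $s_{\lceil u\rceil}^\kappa$ over $0<u\le n$ yields \eqref{eq:schatten}.
\end{proof}

\begin{remark}
The same proof applies to non-Hermitian $A$ with $\ND(A)\subseteq D\cup\{0\}$ if $f$ is analytic near the numerical range of $A$. One uses complex rational approximants on that set and gains a factor $1+\sqrt2$ in the singular value bound from \cite{CP}.
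\end{remark}

\subsection{Optimality}
The case $q=0$ of the next lemma is essentially the construction of \cite{MS}. For $q>0$, we also have to control the contribution of the poles.

\begin{lemma}\label{lem:corner}
Let $f$ be continuous and $0\le q\le k$. There are $t\ge1$ and a real symmetric tridiagonal $J$ of order $N=k+2t\le3k$, with spectrum in $[-1,1]$, such that the lower left $t\times t$ block of $f(J)$ has at least $(q+1)/3$ singular values greater than or equal to $\rho:=\rho_{k,q}(f)$.
\end{lemma}
\begin{proof}
Assume $\rho>0$, and let $q_0$ be as in Theorem~\ref{thm:alt}. Put $t:=1$ if $q=0$, and $t:=\lfloor(q+q_0+1)/2\rfloor$ otherwise. There are at least $N$ equioscillation points, and at least $N+1$ if $q\ge1$. Let $\lambda_1<\dots<\lambda_N$ be consecutive ones and put $\pi(x):=\prod_i(x-\lambda_i)$.

Let $J$ be the Jacobi matrix of the probability measure with weights $w_i=c/|\pi'(\lambda_i)|$, where $c$ is the normalizing constant. We have $[(zI-J)^{-1}]_{N1}=c'/\pi(z)$, where $c'>0$ is the product of the subdiagonal entries. The first and last components of the $i$th normalized eigenvector thus have product $c'/\pi'(\lambda_i)$. The first has square $w_i$, so the last has square $(c'/c)^2w_i$. Summing over $i$ gives $c'=c$.

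For $u\in\Pi_{t-1}$, let $v$ and $v'$ be the first and last columns of $u(J)$. They are supported on the first and last $t$ indices, respectively, and
\begin{equation}\label{eq:form}
\|v\|_2^2=\|v'\|_2^2=\sum_iw_iu(\lambda_i)^2,\qquad v'^{\,T}f(J)v=c\sum_i\frac{f(\lambda_i)u(\lambda_i)^2}{\pi'(\lambda_i)}.
\end{equation}
Let $0<\varepsilon<\rho$. Choose $r$ of the form \eqref{eq:pf}, with $q_0$ poles, within $\varepsilon$ of the best approximant. The numbers $(f-r)(\lambda_i)/\pi'(\lambda_i)$ have a common sign $\sigma$, which is the sign of $(f-r)(\lambda_N)$. Lagrange interpolation gives
\[
\sum_i\frac{p(\lambda_i)u(\lambda_i)^2}{\pi'(\lambda_i)}=0\ \ (p\in\Pi_k),\qquad
\sum_i\frac{u(\lambda_i)^2}{(\lambda_i-z)\pi'(\lambda_i)}=-\frac{u(z)^2}{\pi(z)},
\]
because $\deg(pu^2)\le N-2$. Inserting $f=(f-r)+r$ into \eqref{eq:form}, we obtain
\begin{equation}\label{eq:poles}
\sigma\,v'^{\,T}f(J)v\ge(\rho-\varepsilon)\|v\|_2^2+\sum_{j=1}^{q_0}\gamma_j\,u(z_j)^2,\qquad\gamma_j:=-\frac{\sigma c\,c_j}{\pi(z_j)}.
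\end{equation}

A pair of conjugate poles contributes a nonnegative amount under the single real linear condition $\operatorname{Im}(\sqrt{\gamma_j}\,u(z_j))=0$. A real pole does so if $\gamma_j\ge0$, and otherwise under the condition $u(z_j)=0$. If $q\ge1$, we may shift the chosen equioscillation points by one position. This reverses $\sigma$ and preserves the sign of $\pi$ on $\mathbb R\setminus[-1,1]$. For one of the two choices, at most half of the real poles have $\gamma_j<0$.

The sum in \eqref{eq:poles} is then nonnegative on a subspace of $\Pi_{t-1}$ of dimension at least $t-\lfloor q_0/2\rfloor\ge\max\{1,q/2\}\ge(q+1)/3$. The map $u\mapsto v$ is injective and $\|v'\|_2=\|v\|_2$. Hence the corner block has that many singular values greater than or equal to $\rho-\varepsilon$. At most two matrices $J$ are involved, so letting $\varepsilon\to0$ completes the proof.
\end{proof}

\begin{theorem}\label{thm:matlower}
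Let $f$ be continuous, $0\le q\le k$ and $n\ge4kr_*$. There is $A\in\mathcal A$ such that, for every $X$ with $\ND(X)\subseteq\U_k$, at least $(q+1)n/(24k)$ singular values of $f(A)-X$ are greater than or equal to $\rho_{k,q}(f)$.
\end{theorem}
\begin{proof}
Take $J$ from Lemma~\ref{lem:corner} and $A:=\mathcal E(J)$ as in \eqref{eq:embed}. Select the rows in the last $t$ levels and the columns in the first $t$ levels of every block $J\otimes I_{r_*}$. The levels of a selected row and a selected column differ by at least $k+1$, so $X$ vanishes on this submatrix. There, $f(A)-X$ is a direct sum of at least $n/(8k)$ copies of the corner block of $f(J)$. Passing to a submatrix does not increase singular values, and the claim follows.
\end{proof}

For the Frobenius norm, define
\[
\phi_k(f):=\frac1{\sqrt n}\ \sup_{A\in\mathcal A}\ \min_{\ND(X)\subseteq\U_k}\|f(A)-X\|_F.
\]
For continuous $f$ and $n\ge4kr_*$, Theorem~\ref{thm:matlower} and Theorem~\ref{thm:matupper} with $\ell=k$ give
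\begin{equation}\label{eq:frob}
\phi_k(f)^2\ge\max_{0\le q\le k}\frac{q+1}{24k}\,\rho_{k,q}(f)^2,\qquad
\phi_{8k}(f)^2\le\frac{C_m}k\sum_{q=0}^{k-1}\rho_{k,q}(f)^2,
\end{equation}
where $C_m$ depends only on $m$. For fixed $m$, the two right-hand sides differ by a factor of at most $\mathcal O(1+\log k)$. In the examples below, they have the same order.

\section{Convergence rates for specific functions}\label{sec7}

We now evaluate the bounds for eigenvalue counts, powers, the entropy function and $\tanh(\beta x)$. The last of these is an affine transform of the Fermi--Dirac function at inverse temperature $2\beta$.

\begin{corollary}\label{cor:rates}
Let $k\ge40$, $n\ge(7k+6)r_*$, $|\mu|<1$, $0<\alpha<2$ and $\beta\ge9k$. The following orders hold from above and below, with constants depending only on $m$ and $\alpha$.
\begin{center}\upshape
\begin{tabular}{lcccc}
\toprule
$f(x)$ & spectral interval & $E_k(f)$ & $\phi_k(f)$ & $e_k(f)$\\
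\midrule
$\mathbf 1_{x\le\mu}$ & $[-1,1]$ & $1$ & not treated & $k^{-1}$\\
$\tanh(\beta x)$ & $[-1,1]$ & $1$ & $\min\{1,\log(\beta/k)/k\}^{1/2}$ & $k^{-1}$\\
$|x|^\alpha$ & $[-1,1]$ & $k^{-\alpha}$ & $k^{-\alpha-1/2}$ & $k^{-\alpha-1}$\\
$x^{\alpha/2}$ & $[0,1]$ & $k^{-\alpha}$ & $k^{-\alpha-1/2}$ & $k^{-\alpha-1}$\\
$x\log x$ & $[0,1]$ & $k^{-2}$ & $k^{-5/2}$ & $k^{-3}$\\
\bottomrule
\end{tabular}
\end{center}
\end{corollary}
\begin{proof}
Recall that $E_k=\rho_{k,0}$. The order of $E_k$ is clear in the first row, and it is given by Lemma~\ref{lem:rat} in the second. In the last three rows, the upper bound is in Lemma~\ref{lem:rat}, and the lower bound is due to Bernstein \cite{Bern} and, for $x\log x$, Ibragimov \cite{Ibr}. The same orders hold for $E_{2k+1}$, since $\beta\ge3(2k+1)$.

All lower bounds for $e_k$ now follow from Theorem~\ref{thm:lower} and part~1 of Proposition~\ref{prop:tau}. In the first two rows, the upper bound follows from part~2 and Theorem~\ref{thm:upper}, with both parameters equal to $\lfloor k/13\rfloor$. In the other rows, use $\tr\widetilde F$ with both parameters equal to $\lfloor k/10\rfloor$. Its error is at most $\sum_js_j$, which is bounded by \eqref{eq:schatten} and Lemma~\ref{lem:rat}.

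The upper bounds for $\phi_k$ follow from \eqref{eq:frob} and Lemma~\ref{lem:rat} with $\lfloor k/8\rfloor$ in place of $k$. For the lower bounds, take $q=\min\{k,\lfloor c\log(\beta/k)\rfloor\}$ in the second row, with $c$ from Lemma~\ref{lem:rat}, and $q=0$ in the others.
\end{proof}

\begin{remark}
Let $f$ be absolutely continuous with $f'$ of bounded variation. Jackson's theorem in $L^1$ \cite[Chapter~7]{DL} gives $\inf_{p\in\Pi_{K-1}}\int|f'-p|\le C\Var(f')/K$. Hence $\tau_K(f)\le C\Var(f')/K^2$ by Proposition~\ref{prop:tau}. For the electronic grand potential $f(x)=-\beta^{-1}\log(1+e^{-\beta(x-\mu)})$, we have $\Var(f')\le1$. For fixed $m$ and $\ell=k$, both estimators of Section~\ref{sec4} therefore have error $\mathcal O(n/k^2)$ on $\mathcal A$. This bound is uniform in $\beta>0$ and $\mu$, and it needs no spectral gap.
\end{remark}

\begin{remark}
Suppose that $A\in\mathcal A$ has no eigenvalue in $(-\gamma,\gamma)$, where $0<\gamma\le1$. With $\beta=9k/\gamma$, we have $\|\operatorname{sign}(A)-\tanh(\beta A)\|_2\le2e^{-18k}$. For fixed $m$ and $0<\varepsilon<1$, Corollary~\ref{cor:rates} shows that $k=\mathcal O(\varepsilon^{-2}\log(9/\gamma))$ suffices to approximate $\operatorname{sign}(A)$ with Frobenius error $\varepsilon\sqrt n$. Exponential decay bounds require $k$ to grow like $1/\gamma$, although they depend only logarithmically on $\varepsilon$ \cite{BBR,KS}.
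\end{remark}

\begin{remark}
Consider stochastic probing for real symmetric $A\in\mathcal A$, with one sign vector per color and with indices of equal color at distance greater than $k$. Its variance is twice the sum of $[f(A)]_{ij}^2$ over $i\ne j$ of equal color \cite{FRS}, and hence is at most $2n\phi_k(f)^2$. For the last three functions in Corollary~\ref{cor:rates} and fixed $m$, this improves the bound $2nE_k(f)^2$ that \cite[Theorem~5.6]{HMS} gives for the ``full'' method by a factor of order $k$.
\end{remark}

\section{Concluding remarks}\label{sec8}

For Hermitian matrices with a bounded number of nonzero diagonals, we identified the scalar problem that governs local trace estimation for every bounded function. In the sense of \eqref{eq:main}, the submatrix diameter needed for a worst-case error $\varepsilon n$ is the smallest $k$ for which $\tau_{2k+1}(f)$ has order $\varepsilon$. This gives an a priori answer, for local methods, to the question of choosing $k$ raised in \cite{HMS}. For continuous $f$, the rational approximation errors $\rho_{k,q}(f)$ play the same role for sparse approximations of $f(A)$.

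Several questions remain open. Our constants grow exponentially with $m$, and doubly exponentially for the cluster estimator; we have not tried to optimize them or tested the estimators numerically. We do not know whether the enlargement from $k$ to $k+12\ell$ in \eqref{eq:main}, or the logarithmic gap in \eqref{eq:frob}, can be removed. Finally, our bounds concern the worst case over $\mathcal A$, and sharp a posteriori estimates for an individual matrix would require other arguments.

\appendix
\section{Rational approximation estimates}\label{app}

In this appendix, $c$ and $C$ denote positive constants that depend at most on $\alpha$.

\begin{lemma}\label{lem:rat}
Let $k\ge4$ and $0\le q\le k$.
\begin{enumerate}
\item Let $f$ be $|x|^\alpha$ on $[-1,1]$ or $x^{\alpha/2}$ on $[0,1]$, with $0<\alpha<2$, or let $f$ be $x\log x$ on $[0,1]$ and put $\alpha=2$. Then $\rho_{k,q}(f)\le Ck^{-\alpha}(q+1)^{-2}$.
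\item Let $f(x)=\tanh(\beta x)$ with $\beta\ge3k$, and put $L:=\log(\beta/k)$. Then $\rho_{k,q}(f)\le C(1+q/L)^{-2}$. Moreover, $\rho_{k,q}(f)\ge c$ if $q\le cL$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Upper bounds.} Consider $g(x)=x^e\int_0^\infty(x^2+t^2)^{-1}\,d\nu(t)$ with $e\in\{1,2\}$ and a positive measure $\nu$. We approximate the kernel in two ways. First, let $N$ be the largest even integer not exceeding $k$, and let $T_N$ be the Chebyshev polynomial. Then
\[
\frac{1-T_N(x)/T_N(\mathbf it)}{x^2+t^2}
\]
is an even polynomial of degree $N-2$. We have $|T_N(\mathbf it)|=\prod_\zeta(1+t^2/\zeta^2)$, where $\zeta$ runs over the positive zeros of $T_N$. The two smallest of these are at most $3\pi/(2N)\le6/k$. The relative error of this approximation is thus at most $(6/(kt))^4$.

Second, for $T/2<t\le T$ and $y:=5T^2/8$, the sum $\sum_{j<s}(y-t^2)^j/(x^2+y)^{j+1}$ has relative error at most $(3/5)^s$. Its denominator has degree $2s$ and does not depend on $t$.

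Let $0<a\le b$. Drop the part $t\le a$ of the integral, use the second approximation on dyadic pieces of $(a,b]$, and use the first for $t>b$. If $q\ge2s\lceil\log_2(b/a)\rceil$, this gives
\begin{equation}\label{eq:three}
\rho_{k,q}(g)\le\sup_{|x|\le1}|x|^e\int_0^\infty\Big(\mathbf 1_{t\le a}+\big(\tfrac35\big)^s\mathbf 1_{a<t\le b}+\big(\tfrac6{kt}\big)^4\mathbf 1_{t>b}\Big)\frac{d\nu(t)}{x^2+t^2}.
\end{equation}

The function $|x|^\alpha$ has this form with $e=2$ and $d\nu=\frac2\pi\sin(\frac{\pi\alpha}2)\,t^{\alpha-1}dt$. So does $x^2\log(1+x^{-2})$, with $d\nu=2t\,\mathbf 1_{t\le1}\,dt$ and $\alpha=2$. In both cases, \eqref{eq:three} is at most
\[
C\big(a^\alpha+(3/5)^sb^\alpha+k^{-4}b^{\alpha-4}\big).
\]
For $q$ above a threshold depending on $\alpha$, take $a=q^{-2/\alpha}/k$, $b=q/k$ and $s=\lfloor\sqrt q\rfloor$. For smaller $q$, take $a=b=1/k$ and $s=1$. This yields $Ck^{-\alpha}(q+1)^{-2}$.

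The approximants are even. Using them with parameters $(2k,2q)$ and taking $x^2$ as the new variable gives the same bound for $x^{\alpha/2}$ and $x\log(1+1/x)$ on $[0,1]$. Finally, $x\log x=x\log(1+x)-x\log(1+1/x)$. The first term is analytic on $[0,1]$, so its polynomial approximation error is $\mathcal O(k^{-4})$. Since $q\le k$, part~1 follows.

For part~2, we use
\[
\tanh(\beta x)=\frac2\beta\sum_{l\ge0}\frac x{x^2+t_l^2},\qquad t_l:=\frac{\pi(l+1/2)}\beta.
\]
Take $a=1/\beta$ and $b=s/k$. The first term in \eqref{eq:three} vanishes, and the second is at most $(3/5)^s$. Since $|x|/(x^2+t^2)\le1/(2t)$, the third is at most $Cs^{-4}$. The condition on $q$ holds if $q\ge Cs^2L$. Together with $\rho_{k,q}(f)\le1$, this gives the upper bound.

\emph{Lower bound.} We use the elementary direction of the Adamjan--Arov--Krein theorem \cite{AAK}. Let $\hat f_j$ be the Fourier coefficients of $f(\cos\vartheta)$ and put $H(f):=(\hat f_{k+1+i+j})_{i,j\ge0}$. Then $\|H(f)\|_2\le\|f\|$, and $H(r)$ has rank at most $q$ for $r$ as in \eqref{eq:pf}. Thus $\rho_{k,q}(f)$ is at least the $(q+1)$st singular value of $H(f)$.

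Expanding the partial fractions above, we find $\hat f_j=(-1)^{(j-1)/2}h_j$ for odd $j>0$, where
\[
h_j=\frac2\beta\sum_{l\ge0}\frac{w_l^j}{\sqrt{1+t_l^2}},\qquad w_l:=\sqrt{1+t_l^2}-t_l.
\]
Let $j_0$ be the odd one of $k+1$ and $k+2$. The matrix $G:=(h_{j_0+2i+2j})_{i,j\ge0}$ is positive semidefinite. Up to signs of rows and columns, it is a submatrix of $H(f)$, so $\|G\|_2\le1$.

We have $e^{-t_l}\le w_l\le(1+t_l)^{-1}$ and $1-w_l^2=2t_lw_l$. The terms with $t_l\le2/j$ show that $h_j\ge c/j$ for $j\le\beta$. Therefore, with absolute constants $c_1,C_1>0$,
\[
\|G\|_F^2=\sum_{s\ge0}(s+1)h_{j_0+2s}^2\ge c\sum_{k/2\le s\le\beta/4}\frac1s\ge c_1L,\qquad
\tr G\le\sum_{l\ge0}\frac1{\beta t_l(1+kt_l)}\le C_1L.
\]
The eigenvalues of $G$ below $c_1/(2C_1)$ contribute at most $c_1L/2$ to $\|G\|_F^2$, and each of the others contributes at most one. At least $c_1L/2$ eigenvalues are thus greater than or equal to $c_1/(2C_1)$, which proves the lower bound.
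\end{proof}

\end{document}
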